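# Optimal design windows for inverse regression models – with application to confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In inverse regression with a non-periodic convolution operator, the equispaced design is customarily made to exhaust the real line. We ask when this is necessary and how fast it should happen. We assume a known ordinary smooth convolution function whose Fourier transform has no real zeros, normal errors of known variance, and a signal in a known weighted Sobolev ball. The part of the signal which a window cannot see is bounded from both sides in terms of the product of two tails: that of the signal and that of the kernel of the inverse operator. The same product controls the truncation bias of a boundary-corrected kernel estimator. As a consequence, a bounded window is rate optimal for confidence bands if and only if the signals have a common bounded support or the inverse kernel has bounded support. In the remaining case we obtain the minimax rate under a regularity condition on the tail of the inverse kernel. If this tail is rapidly varying, we determine the optimal window and the minimax width up to a factor $1+o(1)$.

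Keywords: Boundary correction, Confidence bands, Deconvolution, Inverse problems, Minimax theory

## 1 Introduction

Consider the inverse regression model

$$Y_r=(A\theta)(z_r)+\epsilon_r,\qquad z_r=\frac{rL}{n},\quad r=-n,\dots,n, \tag{1}$$

where $A\theta=\Psi*\theta$ is convolution on $\mathbb R$ with a known function $\Psi$, and the $\epsilon_r$ are independent $N(0,\sigma^2)$ variables with known $\sigma>0$. We want a confidence band for $\theta$ on $I=[-1,1]$. The experimenter chooses the window $J_L=[-L,L]$. A wide window makes the spacing $\Delta=L/n$ large, while a narrow one leaves much of $g=A\theta$ unobserved.

Birke, Bissantz and Holzmann (2008) constructed asymptotic confidence bands for this design, writing $L=1/a_n$. They argue that $g$ is needed on the entire line in order to recover $\theta$ at a point, and therefore let $a_n\to0$. They control the truncation bias by a moment of $g$, and their conditions make $L$ grow at least like a power of $n$. Expanding designs are also used by Bissantz and Birke (2009) and Proksch, Bissantz and Dette (2015). Proksch, Bissantz and Holzmann (2020) use them for Berkson regression, referring to an identification argument of Delaigle, Hall and Qiu (2006).

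These papers give sufficient conditions on $a_n$. We are not aware of a necessary condition, or of an optimal choice. Among related results, Meister (2010) handles a bounded design by analytic continuation when $\Psi$ is Gaussian. Abramovich, Pensky and Rozenholc (2013) obtain minimax rates on a growing interval for Volterra convolution, where causality removes the truncation problem. Lounici and Nickl (2011) give minimax sup-norm rates in density deconvolution, where there is no window.

Here we determine how wide the window must be. Let $w$ describe the decay of $\theta$, and let $\tau$ measure the tail of the kernel of $A^{-1}$. Under the assumptions of Section 2.1, the cost of truncation is at most of order $w(L)\tau(L)$, up to a small shift in $L$, and there is a corresponding lower bound.

For example, if $\theta$ has known bounded support, any fixed window containing that support in its interior is rate optimal, however heavy the tails of $\Psi$ are. If $\theta$ decays like $e^{-\mu|t|}$ and the Fourier transform of $\Psi$ is rational, with nearest complex zero at distance $\kappa\in(0,\infty)$ from the real axis, then the optimal choice is

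$$\frac1{a_n}\sim\frac{\gamma\log n}{\mu+\kappa}.$$

Here $\gamma$ is the usual exponent of the sup-norm rate, given in (6).

Write $\Phi_f(\omega)=\int f(t)e^{i\omega t}dt$. Our starting point is the deconvolution estimator of Birke et al. with kernel $k$ and bandwidth $h$,

$$\hat\theta_h(x)=\Delta\sum_{r=-n}^nY_rK_h(x-z_r),\qquad \Phi_{K_h}(\omega)=\frac{\Phi_k(h\omega)}{\Phi_\Psi(\omega)}. \tag{2}$$

We correct it by filling in the unobserved part of $g$ from a penalized least squares fit. Fitting an object beyond the field of view is a familiar device in imaging (Bertero and Boccacci, 2005).

The analysis rests on a stability inequality which is uniform in the window (Lemma 6). It is related to the inequality of Baxter (1963) and to rectangular finite section methods (Gröchenig, Rzeszotnik and Strohmer, 2010). It needs no condition on the winding number of $\Phi_\Psi$, and an arbitrarily small fixed margin suffices. Its proof matches the phase of $\Phi_\Psi$ by means of a polynomial, an idea in the spirit of Helson and Sarason (1967).

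Section 2 contains the assumptions, the bounds on the invisible part of the signal and the corrected estimator. Section 3 treats confidence bands and the optimal window, and Section 4 gives examples. The proofs are in the appendix.

## 2 Inverse regression on a window

### 2.1 Regularity assumptions

Let $\langle\omega\rangle=(1+\omega^2)^{1/2}$. For a positive function $v$ put $\|f\|_{(v)}^2=(2\pi)^{-1}\int v^2|\Phi_f|^2$. The choice $v=\langle\cdot\rangle^t$ gives the norm of the Sobolev space $H^t$. We write $\|\cdot\|_I$ for the sup-norm on $I$, and $\langle f,g\rangle_n=\Delta\sum_rf(z_r)g(z_r)$ with seminorm $\|\cdot\|_n$. Signals are real-valued.

**Assumption 1.** The function $\Psi$ is real and integrable, and $\Phi_\Psi$ has no real zeros. For some $\beta>0$ and $C_\epsilon\in\mathbb C\setminus\{0\}$, we have $\omega^\beta\Phi_\Psi(\omega)\to C_\epsilon$ as $\omega\to\infty$.

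**Assumption 2.** Let $s\ge1$ be an integer and $Q>0$. Let $w:\mathbb R\to[0,1]$ be even, non-increasing on $[0,\infty)$ and equal to one on $I$. The signal belongs to

$$\Theta=\{\theta\in H^s:\|\theta\|_w\le Q\},\qquad \|\theta\|_w^2=\sum_{j=0}^s\int\big(\theta^{(j)}/w\big)^2 .$$

We set $0/0=0$, so a weight of bounded support prescribes the support of $\theta$. The Hilbert space of functions with $\|\theta\|_w<\infty$ is denoted by $H_w$.

**Assumption 3.** The kernel $k$ is in $H^{\beta+1}$. Its transform $\Phi_k$ is real, even and bounded, and $|1-\Phi_k(\omega)|=O(|\omega|^s)$ as $\omega\to0$.

Assumption 1 is the basic condition (3) of Birke et al. Their further conditions on the deconvolution kernel are not needed.

Put $p=s+\beta$. Since $|\Phi_\Psi|\asymp\langle\cdot\rangle^{-\beta}$, the operator $A$ is an isomorphism from $H^s$ onto $H^p$. Its inverse is convolution with the *inverse kernel* $D\in H^{-p}$, defined by $\Phi_D=1/\Phi_\Psi$.

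### 2.2 The invisible part of the signal

Define the non-increasing functions

$$\begin{aligned}\rho(L)&=\sup\{\|\theta\|_I:\ \|\theta\|_w\le1,\ A\theta=0\text{ on }J_L\},\\ \tau(L)&=\sup\{\|\theta\|_I:\ \|\theta\|_{H^s}\le1,\ A\theta=0\text{ on }J_L\}.\end{aligned}$$

The first measures the uncertainty which remains after noiseless observation of the whole window. The second does not involve $w$. It measures the tail of $D$, because

$$\tau(L)\asymp\sup\{\|D*g\|_I:\ \|g\|_{H^p}\le1,\ g=0\text{ on }J_L\}. \tag{3}$$

In particular $\tau(L)\to0$ as $L\to\infty$, since $C_c^\infty$ is dense in $H^{-p}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\eta>0$. There is a constant $C$, depending only on $\Psi,s,\eta$, such that for all $1+2\eta\le L\le L'$,*

$$C^{-1}w(L'+\eta)\big(\tau(L)-C\tau(L')\big)\le\rho(L)\le Cw(L-\eta)\tau(L). \tag{4}$$

### 2.3 A boundary-corrected estimator

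Let $k_h=h^{-1}k(\cdot/h)$. Truncation and discretization make the mean of (2) fall short of $k_h*\theta(x)$ by the known linear functional

$$\ell_x(\theta)=k_h*\theta(x)-\langle K_h(x-\cdot),A\theta\rangle_n .$$

Let $\check\theta$ minimize $\|Y-A\vartheta\|_n^2+\lambda\|\vartheta\|_w^2$ over $\vartheta\in H_w$, and set

$$\tilde\theta_h(x)=\hat\theta_h(x)+\ell_x(\check\theta). \tag{5}$$

**Theorem 2.** *Let Assumptions 1–3 hold and let $\eta>0$. Suppose that $L=L_n\ge1+2\eta$, $h\to0$, $\Delta=o(h^p)$ and $\lambda\asymp h^{2p}$. Then there are numbers*

$$e_n=Cw(L-\eta)\tau(L-\eta)+o(h^{s-1/2}),$$

*with $C$ depending only on $\Psi,s,\eta$, such that for all $x\in I$ and $\theta\in H_w$,*

$$|E\tilde\theta_h(x)-k_h*\theta(x)|\le e_n\|\theta\|_w,\qquad \operatorname{Var}\big(\tilde\theta_h(x)-\hat\theta_h(x)\big)\le\sigma^2\Delta e_n^2/\lambda .$$

The worst-case smoothing bias is of order $h^{s-1/2}$. If the product of the tails is of smaller order, the correction therefore makes the truncation bias negligible. Its variance is then $o(\Delta h^{-2\beta-1})$, which is negligible against the variance of (2).

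## 3 Confidence bands and the optimal window

Fix $\alpha\in(0,1/2)$. The minimax half-width $W_n(L)$ is the infimum of all $c>0$ for which some estimator $T$ in model (1) satisfies

$$\inf_{\theta\in\Theta}P_\theta\big(\|T-\theta\|_I\le c\big)\ge1-\alpha .$$

Put $W_n^*=\inf_{L\ge1}W_n(L)$. Further let

$$\gamma=\frac{2s-1}{4p},\qquad \nu=\frac{2\beta+1}{2p},\qquad b(\Delta)=C_*\big(\Delta\log(1/\Delta)\big)^\gamma, \tag{6}$$

where

$$C_*=\frac{Q}{2\sqrt{(2\beta+1)\sin\pi\nu}}\left(\frac{(2\beta+1)\sigma^2}{(2s-1)\,p\,|C_\epsilon|^2Q^2}\right)^\gamma .$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $1\le L_n=o(n)$. Then*

$$\inf_{L\ge L_n}W_n(L)\ge(1-o(1))\,b(L_n/n),\qquad \inf_{1\le L\le L_n}W_n(L)\ge Q\rho(L_n). \tag{7}$$

*If also $L_n\ge1+2\eta$ for a fixed $\eta>0$, then, with $C$ depending only on $\Psi,s,\eta$,*

$$W_n(L_n)\le(1+o(1))\,b(L_n/n)+CQ\,w(L_n-\eta)\tau(L_n-\eta). \tag{8}$$

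The new content of Theorem 3 is the dependence on the window. We track $C_*$ in order to locate the optimal window precisely. Its calculation follows the optimal recovery approach of Korostelev (1993) and Donoho (1994), with a kernel of the type used by Tsybakov (1998).

We first decide when the window has to grow. Let

$$R_w=\sup\{t:w(t)>0\},\qquad R_D=\sup\{|t|:t\in\operatorname{supp}D\},\qquad L_0=\min(R_w,1+R_D).$$

By the Paley–Wiener–Schwartz theorem, $R_D<\infty$ exactly when $1/\Phi_\Psi$ extends to an entire function of exponential type.

**Corollary 4.** *Let Assumptions 1 and 2 hold.*

*A. If $L_0<\infty$, then $W_n(L)\sim C_*(L\log n/n)^\gamma$ for every fixed $L>L_0$, and $W_n^*\asymp(\log n/n)^\gamma$.*

*B. If $L_0=\infty$, then $\tau(L)>0$ and $\rho(L)>0$ for every $L$, and $W_n^*/(\log n/n)^\gamma\to\infty$.*

In case B define

$$L_n^*=\inf\{L\ge1:\ w(L)\tau(L)\le(L\log n/n)^\gamma\},\qquad \psi_n=(L_n^*\log n/n)^\gamma .$$

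**Corollary 5.** *Let Assumptions 1 and 2 hold, and let $L_0=\infty$.*

*A. If $\limsup_{L\to\infty}\tau(tL)/\tau(L)<1$ for some $t>1$, then $W_n^*\asymp W_n(2L_n^*)\asymp\psi_n$.*

*B. Suppose that $\tau$ is rapidly varying, that is, $\tau(tL)/\tau(L)\to0$ for every $t>1$. Then*

$$W_n(cL_n^*)\sim c^\gamma C_*\psi_n\quad(c>1),\qquad \inf_{1\le L\le cL_n^*}W_n(L)/\psi_n\to\infty\quad(0<c<1).$$

*Moreover $W_n^*\sim C_*\psi_n$, and every sequence with $W_n(L_n)\sim W_n^*$ satisfies $L_n\sim L_n^*$.*

**Remark 1.** Part B shows that it is safer to choose the window too wide. Exceeding $L_n^*$ by a factor $c$ costs only $c^\gamma$, where $\gamma<1/2$. Falling short by any fixed factor loses the optimal rate.

## 4 Examples

In the following examples $D$ is a function away from the origin, and (3) gives $\tau(L)\le C\|D\|_{L^2(|z|>L-1)}$. Lower bounds come from inserting test functions in (3).

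### 4.1 Rational transforms and gamma densities

For a Laplace density, $1/\Phi_\Psi$ is a polynomial. Hence $R_D=0$, and every fixed $L>1$ is rate optimal for every $w$.

Suppose next that $\Phi_\Psi$ is rational and has complex zeros, the nearest at distance $\kappa$ from the real axis. By partial fractions, $D$ is an exponential polynomial on each half-line, with slowest exponential rate $\kappa$. The translates of an exponential polynomial span a finite-dimensional space, on which all norms are equivalent. Test functions on $\pm(L,L+1)$ therefore give

$$\log\tau(L)\sim-\kappa L. \tag{9}$$

For a gamma density with non-integer shape $\beta$ and rate $\kappa$, the kernel $D$ equals $cz^{-\beta-1}e^{-\kappa z}$ for $z>0$, with $c\ne0$, and vanishes for $z<0$. So (9) holds again.

Under (9), Corollary 5.B applies to every positive $w$. For $w(t)=e^{-\mu(|t|-1)_+}$ with $\mu\ge0$ it gives

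$$L_n^*\sim\frac{\gamma\log n}{\mu+\kappa},\qquad W_n^*\sim C_*\Big(\frac{\gamma}{\mu+\kappa}\cdot\frac{\log^2n}{n}\Big)^\gamma .$$

For Gaussian decay, $w(t)=e^{-\mu(|t|-1)_+^2}$ with $\mu>0$, it gives $L_n^*\sim(\gamma\log n/\mu)^{1/2}$.

**Remark 2.** The correction in (5) cannot be omitted. For a mixture of two centred Laplace densities with different scales, $D(z)=ce^{-\kappa|z|}$ off the origin, with $c\ne0$. Take a fixed $L>1$, a Schwartz kernel $k$ and $h^{2p}\asymp\log n/n$. Then $K_h=D*k_h$ converges to $D$ in $L^2$ away from the origin, and so

$$E\hat\theta_h(x)-\theta(x)\to-c\int_{|z|>L}e^{-\kappa|x-z|}g(z)\,dz .$$

This limit is non-zero for every non-negative $\theta\ne0$, however small its support.

### 4.2 Linnik densities

Let $\Phi_\Psi(\omega)=1/(1+|\omega|^\beta)$ with $0<\beta<2$. Then $D(z)=c|z|^{-1-\beta}$ off the origin, with $c\ne0$. Dilates of a non-negative bump on $(1,2)$ show that $\tau(L)\asymp L^{-\beta-1/2}$. For $w(t)=\min(1,|t|^{-\mu})$ with $\mu\ge0$, put $a=\mu+\beta+1/2$. Corollary 5.A yields

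$$L_n^*\asymp(n/\log n)^{\gamma/(\gamma+a)},\qquad W_n^*\asymp(\log n/n)^{\gamma a/(\gamma+a)} .$$

## 5 Conclusions

Under Assumptions 1 and 2, the design in model (1) has to expand precisely when neither $w$ nor the inverse kernel has bounded support. For regular tails of the inverse kernel, the right speed is found by equating the product $w\tau$ with the stochastic error.

Our results concern equispaced designs, normal errors and a known class $\Theta$. The bands are conservative, whereas those of Birke et al. have asymptotically exact coverage and need only four error moments. For irregular $\tau$ the bounds (7) and (8) remain valid, but we have not shown that they match. Data-driven choice of the window is left open.

## 6 Appendix: Proofs

The positive constants $c,C$ may change from line to line. We use three elementary facts.

*Cut-offs.* For $0<a<a'$ let $\chi_{a,a'}$ be smooth, with values in $[0,1]$, equal to one on $J_a$ and zero outside $J_{a'}$. We choose it so that the bounds on its derivatives depend only on $a'-a$. The norm of multiplication by $\chi_{a,a'}$ on $H^t$ is then bounded in terms of $t$ and $a'-a$.

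*Sampling.* Let $J$ be the union of the cells of length $\Delta$ centred at finitely many points of a grid of mesh $\Delta$. For $f\in H^1$, let $f^\Delta$ be the step function which on each cell takes the value of $f$ at the centre. The Cauchy–Schwarz inequality on each cell gives

$$\|f^\Delta-f\|_{L^2(J)}\le\Delta\|f'\|_2. \tag{10}$$

*Density.* Let $l=\lceil p\rceil$ and $\mathcal D=\{\zeta^{(l)}:\zeta\in C_c^\infty\}$. Suppose that $0<\varpi(u)\le C(|u|^{-2l}+|u|^{2l})$. Then the Fourier transforms of the functions in $\mathcal D$ are dense in $L^2(\varpi\,du)$. Indeed, $C_c^\infty(\mathbb R\setminus\{0\})$ is dense. Each of its elements is the transform of $\zeta^{(l)}$ for a Schwartz function $\zeta$, which can be approximated in $H^{2l}$ by test functions.

The main tool is the following inequality.

**Lemma 6.** *Let Assumption 1 hold, $\eta>0$ and $N\ge0$. Let $v>0$ satisfy $v(\omega+\xi)\le(1+|\xi|)^Nv(\omega)$ for all $\omega,\xi$. Let $f,G\in L^2$, where $f$ has compact support and $G=Af$ on the $\eta$-neighbourhood of that support. Then*

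$$\|Af\|_{(v)}\le C\|G\|_{(v)},$$

*where $C$ depends only on $\Psi,\eta,N$.*

*Proof.* We construct a function $M$ which is the Fourier transform of a distribution supported in $J_{\eta/2}$ and satisfies

$$\operatorname{Re}(\Phi_\Psi\overline M)\ge cv^2|\Phi_\Psi|^2,\qquad |M|\le Cv^2|\Phi_\Psi|. \tag{11}$$

Let $\varrho=|\Phi_\zeta|^2$, where $\zeta$ is smooth, supported in $J_{\eta/8}$ and normalized so that $\int\varrho=1$. For every polynomially bounded function $F$, the convolution $F*\varrho$ is the transform of a distribution supported in $J_{\eta/4}$.

Write $\Phi_\Psi=|\Phi_\Psi|e^{i\varphi}$ with $\varphi$ continuous. By Assumption 1, $e^{i\varphi}$ converges at $\pm\infty$, so $\varphi$ has finite limits there. Choose a real function $\varphi_0$ with the same limits and with Lipschitz constant so small that $U=e^{i\varphi_0}*\varrho$ satisfies $|U-e^{i\varphi_0}|\le1/5$.

The function $e^{i(\varphi-\varphi_0)}$ is continuous on $\mathbb R\cup\{\infty\}$. By the Stone–Weierstrass theorem there are an integer $j\ge0$ and a complex polynomial $P$ of degree at most $2j$ such that

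$$\big|P\langle\cdot\rangle^{-2j}-e^{i(\varphi-\varphi_0)}\big|\le1/5 .$$

Consequently

$$\big|UP\langle\cdot\rangle^{-2j}-e^{i\varphi}\big|\le11/25<1/2. \tag{12}$$

None of these choices depends on $v$.

Let $V=v^2\langle\cdot\rangle^{-2j-\beta}$. The ratio $V(\omega-\xi)/V(\omega)$ and its reciprocal are at most $(1+|\xi|)^{2N+2j+\beta}$. Hence $V*\varrho\asymp V$, uniformly in $v$. Put

$$M=UP\,(V*\varrho).$$

A polynomial is the transform of a distribution supported at the origin, so $M$ has the required support property. Further, $M$ is the product of $UP\langle\cdot\rangle^{-2j}$ and a positive function of order $v^2|\Phi_\Psi|$. Thus (12) gives (11).

Suppose first that $f$ is smooth, and define $F$ by $\Phi_F=M\Phi_f$. Then $F$ is a test function supported within distance $\eta/2$ of $\operatorname{supp}f$. By (11) and Parseval's identity,

$$c\|Af\|_{(v)}^2\le\operatorname{Re}\int(Af)\overline F=\operatorname{Re}\int G\overline F\le\|G\|_{(v)}\|F\|_{(1/v)}\le C\|G\|_{(v)}\|Af\|_{(v)}.$$

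This proves the claim for smooth $f$. In general, convolve $f$ and $G$ with a smooth probability density supported in $J_\varepsilon$, where $\varepsilon<\eta/4$. The argument still applies, and $\|G\|_{(v)}$ does not increase. Let $\varepsilon\to0$ and use Fatou's lemma. □

In the next two lemmas Assumptions 1 and 2 hold, and $C$ depends only on $\Psi,s,\eta$.

**Lemma 7.** *Let $L\ge1+2\eta$ and $\theta\in H_w$. Then $g=A\theta$ can be written as $g_1+g_2$, where $g_2=0$ on $J_{L-\eta}$ and*

$$\|g_1\|_2\le C\|g\|_{L^2(J_L)},\qquad\|g_2\|_{H^p}\le Cw(L-\eta)\|\theta\|_w .$$

*Proof.* Put $f=\chi_{L-\eta,L-3\eta/4}\,\theta$, $g_0=A(\theta-f)$ and $\chi=\chi_{L-\eta/4,L}$. Let $a_1=\|g\|_{L^2(J_L)}$ and $a_2=\|g_0\|_{H^p}$. Since $w\le w(L-\eta)$ outside $J_{L-\eta}$,

$$a_2\le C\|\theta-f\|_{H^s}\le Cw(L-\eta)\|\theta\|_w .$$

The function $G=\chi Af=\chi g-\chi g_0$ agrees with $Af$ within distance $\eta/2$ of $\operatorname{supp}f$. If $a_1=a_2=0$, then $G=0$, and Lemma 6 gives $g=0$. Otherwise let

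$$v=\min\big(1/a_1,\ \langle\cdot\rangle^p/a_2\big),$$

with $1/0=\infty$. This weight satisfies the condition of Lemma 6 with $N=p$. We have $\|\chi g\|_{(v)}\le1$, $\|\chi g_0\|_{(v)}\le C$ and $\|g_0\|_{(v)}\le1$. Therefore

$$\|g\|_{(v)}\le\|Af\|_{(v)}+1\le C\|G\|_{(v)}+1\le C .$$

Split $\Phi_g$ according to which entry attains the minimum in $v$. This gives $g=G_1+G_2$ with $\|G_1\|_2\le Ca_1$ and $\|G_2\|_{H^p}\le Ca_2$. Now take $g_2=(1-\chi)G_2$ and $g_1=(1-\chi)G_1+\chi g$. □

**Lemma 8.** *For $L'\ge1$ and $\theta\in H^s$ there is $\theta_1\in H^s$, supported in $J_{L'+\eta}$, such that $A\theta_1=A\theta$ on $J_{L'}$ and $\|\theta_1\|_{H^s}\le C\|\theta\|_{H^s}$.*

*Proof.* The adjoint $A^*$ is convolution with $\Psi(-\cdot)$, which also satisfies Assumption 1. Let $\chi=\chi_{L'+\eta/2,L'+\eta}$. For a real test function $u$ supported in $J_{L'}$, Lemma 6 with $v=\langle\cdot\rangle^{-s}$ gives

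$$\Big|\int uA\theta\Big|\le\|\theta\|_{H^s}\|A^*u\|_{H^{-s}}\le C\|\theta\|_{H^s}\|\chi A^*u\|_{H^{-s}} .$$

By the Hahn–Banach theorem there is $f$ with $\|f\|_{H^s}\le C\|\theta\|_{H^s}$ and $\int uA\theta=\int f\chi A^*u$ for all such $u$. Take $\theta_1=\chi f$. □

*Proof of Theorem 1:* If $A\theta=0$ on $J_L$, then $g_1=0$ in Lemma 7. Hence $\|\theta\|_{H^s}\le Cw(L-\eta)\|\theta\|_w$, which gives the upper bound.

For the lower bound we may assume $w(L'+\eta)>0$. Let $\|\theta\|_{H^s}\le1$ and $A\theta=0$ on $J_L$, and take $\theta_1$ from Lemma 8. Then $A\theta_1=0$ on $J_L$ and $\|\theta_1\|_w\le C/w(L'+\eta)$. Also $A(\theta-\theta_1)=0$ on $J_{L'}$. Therefore

$$\|\theta\|_I\le\|\theta_1\|_I+\|\theta-\theta_1\|_I\le\frac{C\rho(L)}{w(L'+\eta)}+C\tau(L').$$

Take the supremum over $\theta$. □

*Proof of Theorem 2:* Equip $H_w$ with the equivalent Hilbert norm given by $N(\theta)^2=\|A\theta\|_n^2+\lambda\|\theta\|_w^2$. We first prove that, for numbers $e_n$ of the stated form,

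$$|\ell_x(\theta)|\le e_n\lambda^{-1/2}N(\theta),\qquad x\in I,\ \theta\in H_w. \tag{13}$$

Since $\lambda\asymp h^{2p}$, terms of order $o(h^{-\beta-1/2})N(\theta)$ or $o(h^{s-1/2})\|\theta\|_w$, uniformly in $x$ and $\theta$, can be absorbed into the right side. We call such terms negligible.

Put $m_h(u)=h^\beta/\Phi_\Psi(u/h)$. Then $|m_h(u)|\le C(h^2+u^2)^{\beta/2}$. For $u\ne0$, $m_h(u)$ converges to a limit $m_0(u)$ of modulus $|u|^\beta/|C_\epsilon|$. The function $h^{\beta+1}K_h(h\,\cdot)$ has transform $m_h\Phi_k$, so it converges in $H^1$ by dominated convergence. Hence

$$\begin{gathered}h^{2\beta+1}\|K_h\|_2^2\to\frac1{2\pi|C_\epsilon|^2}\int|u|^{2\beta}\Phi_k^2(u)\,du,\\ \|K_h'\|_2=O(h^{-\beta-3/2}),\qquad\|K_h\|_{L^2(|z|\ge\eta)}=o(h^{-\beta-1/2}).\end{gathered} \tag{14}$$

Write $K=K_h(x-\cdot)$, $g=A\theta$ and $J=J_{L+\Delta/2}$, so that $\ell_x(\theta)=\int Kg-\langle K,g\rangle_n$. By (10),

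$$\Big|\langle K,g\rangle_n-\int_JKg\Big|\le\Delta\|K_h'\|_2\|g\|_n+\Delta\|K_h\|_2\|g'\|_2 .$$

This is negligible because $\|g'\|_2\le C\|\theta\|_w$, $\Delta=o(h^p)$ and $p>1$. Likewise (10) gives $\|g\|_{L^2(J)}\le(1+o(1))N(\theta)$.

With $g_1,g_2$ from Lemma 7,

$$\int_{J^c}Kg=\int_{J^c}Kg_1-\int_{J\setminus J_{L-\eta}}K(g-g_1)+K_h*g_2(x).$$

The two integrals on the right involve only points at distance at least $\eta$ from $x$. They are negligible by (14), Lemma 7 and the Cauchy–Schwarz inequality.

For the last term let $\theta_2=A^{-1}g_2$. Then

$$K_h*g_2(x)=\theta_2(x)-\frac1{2\pi}\int e^{-i\omega x}\,\frac{1-\Phi_k(h\omega)}{\Phi_\Psi(\omega)}\,\Phi_{g_2}(\omega)\,d\omega. \tag{15}$$

As $A\theta_2=0$ on $J_{L-\eta}$,

$$|\theta_2(x)|\le\tau(L-\eta)\|\theta_2\|_{H^s}\le Cw(L-\eta)\tau(L-\eta)\|\theta\|_w .$$

Fix $\phi\in\mathcal D$. For small $h$, the convolution $\phi(\cdot/h)*g_2$ vanishes on $I$. We may thus subtract $h^{-\beta}\Phi_\phi(h\omega)$ from the fraction in (15). The second term of (15) is then at most

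$$h^{s-1/2}\|g_2\|_{H^p}\left(\frac1{2\pi}\int\frac{|m_h(u)(1-\Phi_k(u))-\Phi_\phi(u)|^2}{(h^2+u^2)^p}\,du\right)^{1/2}.$$

The integrand is dominated by the integrable function $C\min(1,|u|^{-2s})+2|\Phi_\phi(u)|^2|u|^{-2p}$. So the integral converges to $\int|m_0(1-\Phi_k)-\Phi_\phi|^2|u|^{-2p}du$. By density, this limit can be made arbitrarily small through the choice of $\phi$. The second term of (15) is therefore negligible, and (13) follows.

Let $f_x\in H_w$ represent $\ell_x$ in the inner product of $N$. By (13), $\|Af_x\|_n\le e_n\lambda^{-1/2}$ and $\lambda\|f_x\|_w\le e_n$. The normal equations for $\check\theta$ give

$$\ell_x(\check\theta)=\langle Y,Af_x\rangle_n=\ell_x(\theta)-\lambda\langle\theta,f_x\rangle_w+\langle\epsilon,Af_x\rangle_n .$$

The last term has variance $\sigma^2\Delta\|Af_x\|_n^2$, and $E\hat\theta_h(x)+\ell_x(\theta)=k_h*\theta(x)$. Both assertions follow. □

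*Proof of Theorem 3:* Put $c_0=1/(2p\sin\pi\nu)$. Beta integrals give

$$\begin{gathered}\frac1{2\pi}\int\frac{|u|^{2\beta}du}{1+|u|^{2p}}=c_0,\qquad\frac1{2\pi}\int\frac{|u|^{2\beta}du}{(1+|u|^{2p})^2}=(1-\nu)c_0,\\ \frac1{2\pi}\int\frac{|u|^{2\beta+2p}du}{(1+|u|^{2p})^2}=\nu c_0.\end{gathered} \tag{16}$$

For $\Delta\to0$ define

$$\delta^2=\frac{\sigma^2\Delta\log(1/\Delta)}p,\qquad h^{2p}=\frac{\nu\delta^2}{(1-\nu)|C_\epsilon|^2Q^2},$$

$$B=Q(\nu c_0)^{1/2}h^{s-1/2},\qquad S=\frac{\delta\,((1-\nu)c_0)^{1/2}}{|C_\epsilon|\,h^{\beta+1/2}} .$$

Then $\Delta=o(h^p)$ and, with $b=b(\Delta)$,

$$B+S=Q(c_0/\nu)^{1/2}h^{s-1/2}=2b,\qquad\delta^2\sim2\sigma^2\Delta\log(1/h). \tag{17}$$

*Step 1: three estimators.* To prove (8), let $\Delta=L_n/n$, $\Phi_k(u)=1/(1+|u|^{2p})$ and $\lambda=\delta^2/Q^2$. This kernel satisfies Assumption 3. Fix $m>1$. For $i=-1,0,1$ let $T_i$ be the estimator (5) with bandwidth $h_i=m^ih$. Write

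$$T_i=\theta-f_i+Z_i+R_i,\qquad f_i=\theta-k_{h_i}*\theta,\quad Z_i(x)=\langle K_{h_i}(x-\cdot),\epsilon\rangle_n .$$

All of the following estimates are uniform in $\theta\in\Theta$. The Cauchy–Schwarz inequality and (16) give $|f_i|\le m^{i(s-1/2)}B$. By (10), (14) and (16), the standard deviation of $Z_i(x)$ is at most

$$(1+o(1))\,m^{-i(\beta+1/2)}S\,\sigma\Delta^{1/2}/\delta .$$

Let $e_n$ be the largest of the three numbers supplied by Theorem 2. Then $R_i(x)$ is normal, with absolute mean at most $Qe_n$ and standard deviation at most $Qe_n\sigma\Delta^{1/2}/\delta$.

Let $\mathcal X$ be an equispaced grid of $I$ with mesh $d\asymp h(\log(1/\Delta))^{-1/2}$. By (17) and the normal tail bound, with probability tending to one,

$$|Z_i|\le(1+1/m)\,m^{-i(\beta+1/2)}S,\qquad|R_i|\le3Qe_n\qquad\text{on }\mathcal X. \tag{18}$$

Call $x\in\mathcal X$ *exceptional* if $\max(|f_0(x)|,|f_1(x)|)>b/m$. We have $\|f_i\|_2=O(h^s)$ and $\|f_i'\|_2=O(h^{s-1})$. Hence (10) gives $d\sum_{\mathcal X}f_i(x)^2=O(h^{2s})$. The exceptional points are non-random, and their number is therefore $O(h/d)=O((\log(1/\Delta))^{1/2})$.

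Since $\operatorname{Var}Z_i(x)=O(b^2/\log(1/\Delta))$, Chebyshev's inequality shows that, with probability tending to one,

$$|Z_i(x)|\le b/m\quad\text{for all exceptional }x\text{ and all }i. \tag{19}$$

*Step 2: the band.* Put $\xi=5bm^{-1/2}+3Qe_n$. On the event where (18) and (19) hold,

$$\begin{aligned}|T_1-\theta|&\le\xi,&|T_0-\theta|&\le S+\xi&&\text{at non-exceptional grid points},\\ |T_{-1}-\theta|&\le\xi,&|T_0-\theta|&\le B+\xi&&\text{at exceptional grid points}.\end{aligned}$$

So at each grid point at least one of the two medians

$$\operatorname{med}(T_0-S,\,T_1,\,T_0+S),\qquad\operatorname{med}(T_0-B,\,T_{-1},\,T_0+B)$$

is within $\xi$ of $\theta$. The medians differ by at most $S+B=2b$. Their average $T$ thus satisfies $|T-\theta|\le b+\xi$ on $\mathcal X$. In other words, $\theta$ belongs to

$$\mathcal C=\{\vartheta\in\Theta:\ |\vartheta-T|\le b+\xi\text{ on }\mathcal X\}.$$

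Let $f$ be the difference of two members of $\mathcal C$. On an interval $I'\subset I$ of length $h$, the standard inequality for intermediate derivatives reads

$$\|f'\|_{L^2(I')}\le C\big(h^{-1}\|f\|_{L^2(I')}+h^{s-1}\|f^{(s)}\|_{L^2(I')}\big).$$

Comparing each point of $I$ with the nearest grid point, we get

$$\|f\|_I\le2(b+\xi)+C(d/h)^{1/2}\big(\|f\|_I+2Qh^{s-1/2}\big).$$

Hence $\|f\|_I\le(2+o(1))(b+\xi)$.

Estimate $\theta$ by the midpoint of the upper and lower envelopes of $\mathcal C$, or by zero if $\mathcal C$ is empty. With probability tending to one, the error on $I$ is at most $(1+o(1))(b+\xi)$. The constant in Theorem 2 does not depend on $m$, and $m$ is arbitrary. This proves (8).

*Step 3: alternatives.* If $A\theta=0$ on $J_L$, then $\theta$ and $-\theta$ give the same distribution of the data. As $\alpha<1/2$, this yields $W_n(L)\ge Q\rho(L)$. The second part of (7) follows because $\rho$ is non-increasing.

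For the first part we show that, as $\Delta\to0$, the half-width is at least $(1-o(1))b(\Delta)$, uniformly over all designs which are finite subsets of $\Delta\mathbb Z$. This suffices. Indeed, for $L\ge L_n$ the design lies in the grid of mesh $L/(n\lfloor L/L_n\rfloor)\in[L_n/n,2L_n/n]$, and $b$ is increasing near zero. We use the usual many-bump argument (cf. Lepski and Tsybakov, 2000), allowing for overlap of the blurred bumps.

Define $\phi_0$ by $\Phi_{\phi_0}(u)=Q(\nu c_0)^{-1/2}|u|^{2\beta}/(1+|u|^{2p})$, and fix $\varepsilon\in(0,1)$. Approximate $(1-\varepsilon/2)\phi_0$ by elements of $\mathcal D$ in the norm with Fourier weight $\varpi=|u|^{-2\beta}+|u|^{2s}$. Evaluation at zero is continuous in this norm, since $1/\varpi$ is integrable. By (16) we obtain a real $\phi=\zeta^{(l)}\in\mathcal D$ with

$$\|\phi^{(s)}\|_2<Q,\qquad\frac1{2\pi}\int\frac{|\Phi_\phi(u)|^2}{|u|^{2\beta}}du<\frac{(1-\nu)Q^2}\nu,\qquad\phi(0)>(1-\varepsilon)Q(c_0/\nu)^{1/2}.$$

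Choose $M\asymp1/h$ points $x_j$ such that the functions $\zeta((\cdot-x_j)/h)$ have disjoint supports in $I$. Let $\theta_j=h^{s-1/2}\phi((\cdot-x_j)/h)$. For small $\Delta$ we have $\theta_j\in\Theta$ and $\|\theta_j\|_I>2(1-\varepsilon)b$.

Let $\Gamma_{ij}=\sigma^{-2}\sum_rA\theta_i(z_r)A\theta_j(z_r)$. For $a\in\mathbb R^M$ and $f=\sum a_j\theta_j$, (10) gives

$$a^\top\Gamma a\le\frac{(\|Af\|_2+\Delta\|(Af)'\|_2)^2}{\sigma^2\Delta},\qquad\|(Af)'\|_2\le C|a|. \tag{20}$$

By dominated convergence, $\|A\theta_j\|_2^2/\delta^2$ tends to a limit smaller than one. By (17) and (20) there is thus a fixed $c_1\in(0,1)$ such that, for small $\Delta$,

$$\Gamma_{jj}\le2(1-c_1)\log M .$$

Next, $\|f\|_2\le Ch^s|a|$, and $f$ is the $l$-th derivative of a function with $L^2$-norm at most $Ch^{s+l}|a|$. Since $|\Phi_\Psi(\omega)|\le C(h^\beta+h^{\beta-l}|\omega|^{-l})$, it follows that $\|Af\|_2\le Ch^p|a|$. By (20), the operator norm of $\Gamma$ is $O(\log M)$. Each row of $\Gamma$ therefore has at most $O(\log^4M)$ entries larger than $1/\log M$.

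*Step 4: likelihood ratios.* Let $\Lambda_j=dP_{\theta_j}/dP_0$ and $X_j=\Lambda_j1\{\Lambda_j\le M^{1-c_1/2}\}$. Under $P_{\theta_j}$, the variable $\log\Lambda_j$ is $N(\Gamma_{jj}/2,\Gamma_{jj})$. Hence $E_0X_j\to1$ uniformly in $j$.

Further, $E_0X_iX_j\le\min(M^{1-c_1/2},e^{\Gamma_{ij}})$. Consequently

$$E_0\Big(M^{-1}\sum_jX_j\Big)^2\le e^{1/\log M}+O(M^{-c_1/2}\log^4M)\to1 .$$

Thus $M^{-1}\sum X_j\to1$ in $L^2(P_0)$. Since $E_0|\Lambda_j-X_j|\to0$ uniformly, the mixture $M^{-1}\sum P_{\theta_j}$ approaches $P_0$ in total variation.

Suppose that an estimator $T$ achieved half-width $(1-\varepsilon)b$. The event $\{\|T\|_I\le(1-\varepsilon)b\}$ would have probability at least $1-\alpha$ under $P_0$ and at most $\alpha$ under every $P_{\theta_j}$. This is impossible for small $\Delta$. As $\varepsilon$ is arbitrary, (7) follows. □

*Proof of Corollary 4:* A. Choose $\eta>0$ with $L-2\eta>L_0$. Then $w(L-\eta)=0$ or, by (3), $\tau(L-\eta)=0$. Apply Theorem 3 with $L_n=L$, and use (7) with $L_n=1$ for the lower bound on $W_n^*$.

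B. Since $R_D=\infty$, for every $L$ there is a test function $g$ supported outside $J_L$ with $D*g(0)\ne0$. Thus $\tau(L)>0$. As $w>0$ and $\tau(L')\to0$, (4) gives $\rho(L)>0$.

Applying (7) with a constant sequence $L_n=L_1$ now shows that

$$\liminf_n W_n^*/(\log n/n)^\gamma\ge C_*L_1^\gamma .$$

Let $L_1\to\infty$. □

*Proof of Corollary 5:* We use $\eta=1$. The product $w\tau$ is positive and non-increasing. Hence $L_n^*\to\infty$, and $w(L)\tau(L)$ is at most $(L\log n/n)^\gamma$ for $L>L_n^*$ and exceeds it for $1\le L<L_n^*$.

A. Iterating the hypothesis gives $\tau(L)=O(L^{-a})$ for some $a>0$. Thus $L_n^*=O(n^{\gamma/(\gamma+a)})$, and $b(cL_n^*/n)\asymp\psi_n$ for each fixed $c>0$. By (8), $W_n(2L_n^*)=O(\psi_n)$.

Replacing $t$ by a power of $t$, we may assume that $C\tau(tL)\le\tau(L)/2$ for large $L$, with $C$ from (4). For $L=L_n^*/(4t)$ and $L'=tL$, inequality (4) then gives

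$$2C\rho(L)\ge w(L_n^*/2)\,\tau(L_n^*/2)\ge2^{-\gamma}\psi_n .$$

The two parts of (7), applied at this $L$, show that $W_n^*$ is at least a constant multiple of $\psi_n$.

B. Now $a$ may be taken arbitrarily large. Hence $L_n^*=n^{o(1)}$ and $b(cL_n^*/n)\sim c^\gamma C_*\psi_n$.

Let $1<c'<c$. By rapid variation,

$$w(cL_n^*-1)\,\tau(cL_n^*-1)=o\big(w(c'L_n^*)\,\tau(c'L_n^*)\big)=o(\psi_n).$$

Theorem 3 therefore gives $W_n(cL_n^*)\sim c^\gamma C_*\psi_n$.

Next let $0<c<c'<c''<1$, and apply (4) with $L=cL_n^*$ and $L'=c'L_n^*$. For large $n$,

$$2C\rho(cL_n^*)\ge w(c''L_n^*)\,\tau(cL_n^*)\ge(c'')^\gamma\psi_n\,\frac{\tau(cL_n^*)}{\tau(c''L_n^*)} .$$

The last ratio tends to infinity. By (7), $\inf_{1\le L\le cL_n^*}W_n(L)/\psi_n\to\infty$.

Finally, (7) gives $\inf_{L\ge cL_n^*}W_n(L)\ge(1-o(1))c^\gamma C_*\psi_n$ for every $c>0$. Letting $c$ tend to one from both sides yields $W_n^*\sim C_*\psi_n$. The same lower bounds exclude $W_n(L_n)\sim W_n^*$ whenever $L_n/L_n^*$ stays away from one along a subsequence. □
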